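# Information precision in social networks: how larger samples can move behavior in any direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how behavior responds to sample size when agents infer the degree distribution from their friends, in the game of Bjerre-Nielsen and Busch (2022). For two degree types, they state that convex expectations make this response monotone. We show that infinite-precision expectations are always convex in the observed shares, and that monotonicity can nevertheless fail with three types. With more types, anything goes over a finite range. For any positive share of sophisticated agents, the changes in the average action across the first $N$ precision levels can be prescribed exactly, using $N+3$ types. A ranking of these levels and infinite precision therefore occurs if and only if infinite precision is strictly lowest. The expectation of a naive agent with given observed shares can likewise follow any strict ranking of the $N$ levels. Our constructions use large degree ratios and complementarities just below the bound that guarantees a unique equilibrium.

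## 1 Introduction

People who judge a population by their friends work with a sample that is both biased and small. The bias is the friendship paradox (Feld, 1991), and it does not shrink when everyone makes proportionally more friends. The noise does shrink. One might therefore expect behavior to move steadily toward its large-sample value as a network becomes denser.

Consider an online community with a few very visible accounts, which we call hubs. A newcomer with one contact probably sees a hub. She concludes that everyone is highly active and becomes active herself. A hub sees only a handful of newcomers. Even if he corrects for the friendship paradox, he underestimates their share on average. Now double everyone's contacts. The newcomer still sees only hubs, but the hub has a better idea of how many active newcomers there are. Can better information then raise activity? If so, does the theory restrict the effect of sample size at all?

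We answer these questions in the model of Bjerre-Nielsen and Busch (2022), henceforth BB. Agents play a game of strategic complements. Naive agents take their friends to be representative, and sophisticated agents correct their sample by maximum likelihood. *Precision* $m$ means that all degrees are multiplied by $m$ while peer effects are held fixed. Theorem 4 of BB states that, with two degree types and convex expectations under infinite precision, lower precision raises expectations. We determine how much of this conclusion survives with more types.

Our first results separate two comparisons. Convexity in the observed shares holds in every economy, and every finite precision yields a higher average action than infinite precision (Proposition 1). Convexity does not, however, order the finite levels. With three types and any positive share of sophisticated agents, the average action can increase with precision over any given finite range. If all agents are sophisticated, it can grow by a factor of at least $\sqrt m/3$ over that range (Theorem 2).

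Our main result is that the comparison with infinite precision is the only ordinal restriction. For any positive share of sophisticated agents, every list of $N-1$ real numbers is the list of successive changes in the average action in some economy with $N+3$ types (Theorem 3). Sophistication is not needed for individual expectations to behave this way. With $N+2$ types, a naive agent's expectation at fixed observed shares can follow any strict ranking of the first $N$ levels (Theorem 4).

All our economies satisfy BB's condition for a unique equilibrium. They have large degree ratios, and the best response of the highest-degree type has slope close to one. For naive agents, we show that such a slope is necessary for a reversal over a long range (Proposition 5).

Section 2 sets out the model and Section 3 contains the results. Section 4 describes the two limits on which the constructions rest. Section 5 discusses earlier work and Section 6 concludes. The Appendix proves the lemmas of Section 4.

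## 2 Model

There is a continuum of agents and there are $K\ge2$ types, with integer base degrees $1\le d_1<\dots<d_K$ and population shares $\delta_k>0$. At precision $m\in\{1,2,\dots\}$, an agent of type $k$ has $md_k$ neighbors. Their types are independent draws from
$$\tilde\delta_k=\frac{d_k\delta_k}{\sum_j d_j\delta_j}.$$
An agent observes the vector $p$ of type shares among her neighbors, a point of the simplex $\Delta$. A naive agent estimates $\delta$ by $p$. A sophisticated agent uses the maximum likelihood estimate
$$\psi_k(p)=\frac{p_k/d_k}{\sum_j p_j/d_j}.$$
A share $\sigma$ of agents is sophisticated, independently of degree. Sophisticated agents know $\sigma$, and naive agents believe that everyone is naive.

Utility is linear-quadratic, with preference $\theta_i$, cost parameter $c$ and complementarity $\alpha/(md_1)$. The best response of a type $k$ agent is
$$x_i=\frac{\theta_i}{c}+\beta_k\,E_i[x],\qquad \beta_k=\frac{\alpha d_k}{c\,d_1},$$
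where $E_i[x]$ is her expectation of the average action. The slopes $\beta_k$ do not depend on $m$. We maintain BB's condition $\beta_K<1$ and write
$$\eta=1-\beta_K,\qquad \beta_k=(1-\eta)\,d_k/d_K,\qquad \bar x=E[\theta]/c>0 .$$
An *economy* is a list $(d,\delta,\sigma,\eta,\bar x)$ with $\eta\in(0,1)$. The number $\bar x$ is the average action without peer effects.

The average slopes perceived by naive and sophisticated agents are
$$A(p)=\sum_kp_k\beta_k,\qquad H(p)=\sum_k\psi_k(p)\beta_k=\Big(\sum_k p_k/\beta_k\Big)^{-1}.$$
Note that $\psi_k\beta_k=Hp_k$ and $H\le A\le1-\eta$.

Under either rule, an agent who observes $p$ believes that other agents draw their neighbors from $p$. Let $B_nf(p)=E f(\hat p)$, where $\hat p$ is the empirical distribution of $n$ independent draws from $p$. In units of $\bar x$, the expectations $u_m$ of naive agents and $v_m$ of sophisticated agents solve
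$$u_m=1+\sum_kp_k\beta_k\,B_{md_k}u_m,\qquad v_m=1+H\sum_kp_k\,B_{md_k}\bar v_m, \tag{1}$$
where $\bar v_m=\sigma v_m+(1-\sigma)u_m$. Restricted to feasible samples, this is the matrix system in BB's Proposition 1.[^1]

The linear part of (1) is a positive operator of norm at most $1-\eta$. Hence (1) has a unique bounded solution on $\Delta$. It takes values in $[1,1/\eta]$, and both functions equal $1/\eta$ when $p_K=1$. They are continuous because $B_nf$ is always a polynomial.

Since $\psi(\tilde\delta)=\delta$, averaging best responses over the true population shows that the *average action* is
$$X_m=\bar x\,v_m(\tilde\delta).$$
Under infinite precision, $B_{md_k}$ is replaced by the identity. This gives
$$u_\infty=\frac1{1-A},\qquad v_\infty=\frac{1+(1-\sigma)Hu_\infty}{1-\sigma H},\qquad X_\infty=\bar x\,v_\infty(\tilde\delta). \tag{2}$$

[^1]: BB write out the matrix for two types. As in the worked example in their Appendix A.1, the sample attributed to another agent has that agent's size. For more types the binomial law becomes multinomial. Formula (2) agrees with the proof of their Theorem 3. We do not use the different expression for mixed populations in their Lemma 2.

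## 3 How information precision affects behavior

### 3.1 Equilibrium expectations

We begin with the restriction that holds in every economy.

**Proposition 1.** *The functions $u_\infty$ and $v_\infty$ are convex on $\Delta$. For every finite $m$ and every $p$ that is not a vertex, $u_m(p)>u_\infty(p)$ and $v_m(p)>v_\infty(p)$. Both gaps tend to zero uniformly as $m\to\infty$. In particular, $X_m>X_\infty$ and $X_m\to X_\infty$.*

*Proof.* The reciprocal of a positive affine function is log-convex, so $u_\infty$ and $H$ are log-convex. Sums, products and pointwise limits preserve log-convexity. Therefore
$$v_\infty=\big(1+(1-\sigma)Hu_\infty\big)\sum_{t\ge0}(\sigma H)^t$$
is log-convex, and hence convex.

The pair $(u_m-u_\infty,\,v_m-v_\infty)$ solves (1) with the two constants $1$ replaced by
$$\sum_kp_k\beta_k(B_{md_k}u_\infty-u_\infty)\quad\text{and}\quad H\sum_kp_k(B_{md_k}\bar v_\infty-\bar v_\infty).$$
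These terms are nonnegative by Jensen's inequality. They are strictly positive away from the vertices. Indeed, $u_\infty$ is a strictly convex function of $A$, which also settles the second term if $\sigma<1$. If $\sigma=1$, then $\bar v_\infty$ is a strictly convex function of the linear form $1/H$. Both $A(\hat p)$ and $1/H(\hat p)$ are nondegenerate when $p$ is not a vertex.

Positivity of the operator gives the strict inequalities. Convergence follows from the norm bound, because $B_nf\to f$ uniformly for continuous $f$. ∎

Expectations at a non-vertex $p$ therefore cannot increase with precision at all levels, whatever the number of types. BB's Proposition 5 finds that they can be concave in the *population* share. The variable that matters for sampling is the *observed* share.

### 3.2 Equilibrium properties

The proofs of the next three theorems use Lemmas 6–8, which are stated in Section 4.

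**Three degree types.** By Proposition 1, every economy has convex expectations under infinite precision. A third type is enough to reverse BB's conclusion.

**Theorem 2.** *Let $\sigma\in(0,1]$ and $N\ge2$. For an integer $R$, take base degrees $(1,R^3,R^4)$ and $\eta=R^{-6}$.*

1. *For every $\delta$ with three positive shares and all sufficiently large $R$,*
$$X_1<X_2<\dots<X_N .$$
*Moreover, $v_1(p)<\dots<v_N(p)$ at $p=(R^{-4},R^{-1},1-R^{-4}-R^{-1})$, which a highest-degree agent can observe at every precision.*
2. *If $\sigma=1$, then $\delta$ can be chosen so that, for all sufficiently large $R$, we also have $X_m>\frac{\sqrt m}{3}X_1$ for all $m\le N$.*

*Proof.* Apply Lemma 6 with $r=1$, $J=0$ and $\ell=0$. As $R\to\infty$, we have $R^4\tilde\delta_1\to z=\delta_1/\delta_3$ and $R\tilde\delta_2\to y=\delta_2/\delta_3$. Hence
$$\frac{X_m}{\bar xR^2}\to1-(1+y-\sigma)\,G_m(z),$$
with $G_m$ defined in (4). The limit is strictly increasing in $m$ by Lemma 7(a). The statement about $p$ is the case $y=z=1$. For part 2, take $\delta$ proportional to $(z,z,1)$ with $z$ small, and apply Lemma 7(c). ∎

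**Many degree types.** To prescribe the whole response, we add peripheral types whose contributions decay geometrically in $m$ at different rates. Their weights must be positive, because they are population shares.

We obtain positive weights from Gaussian quadrature (Szegő, 1975, Theorems 3.3.1, 3.4.1 and 3.4.2). If $\nu$ is a finite positive measure on $[0,1]$ with infinite support, there are distinct nodes $\zeta_1,\dots,\zeta_N\in(0,1)$ and positive weights that integrate every polynomial of degree at most $2N-1$ exactly. Dividing each weight by its node gives numbers $\omega_j>0$ with
$$\sum_{j=1}^N\omega_j\zeta_j^m=\int\zeta^{m-1}\,d\nu(\zeta),\qquad m=1,\dots,N. \tag{3}$$
The matrix $(\zeta_j^m)_{m,j\le N}$ is a Vandermonde matrix with rescaled columns, so it is invertible.

**Theorem 3.** *Let $\sigma\in(0,1]$, $N\ge2$ and $t_1,\dots,t_{N-1}\in\mathbb R$. There is an economy with sophisticated share $\sigma$ and $N+3$ degree types in which*
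$$X_{m+1}-X_m=t_m,\qquad m=1,\dots,N-1.$$
*Consequently, a ranking of $X_1,\dots,X_N,X_\infty$, with ties allowed, occurs in some economy with share $\sigma$ if and only if it places $X_\infty$ strictly lowest.*

*If $\sigma=1$, then for every $\varepsilon>0$ the economy can be chosen so that also $\bar x<X_m<(1+\varepsilon)\bar x$ for all $m\le N$.*

*Proof.* We first make the limiting response exactly flat using positive weights. We then perturb the weights, and finally pass to a finite economy.

*The limit.* Take $\nu$ to be Lebesgue measure, so that the right side of (3) is $1/m$. Fix $y>0$. Apply Lemma 6 with $J=N$, $z=1$ and $\lambda_j=-y^{-1}\log\zeta_j$. Take $\ell=0$, except for the last assertion, where $\sigma=1$ and we take $\ell=ry/2$. With $\kappa=1+y-\sigma$, we can write $r\kappa-\ell=r\kappa'$, where $\kappa'\in\{\kappa,\kappa/2\}$ does not depend on $r$. The limit in Lemma 6 is
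$$F_m(w)=\ell+r+G_{mr}(1)\Big(\sum_{j=1}^Nw_j\zeta_j^m-r\kappa'\Big).$$
Since $G_{mr}(1)>0$, the map $F=(F_1,\dots,F_N)$ is an affine bijection of $\mathbb R^N$.

*A flat response.* Put $g=1/(\kappa+1)$, and let $w^*$ solve
$$\sum_jw_j^*\zeta_j^m=r\kappa'\Big(1-\frac{g}{G_{mr}(1)}\Big),\qquad m=1,\dots,N .$$
Then $F_m(w^*)=\ell+r-r\kappa'g$ for every $m\le N$. By Lemma 7(b), the right side of this system tends to $\kappa'\sigma g^3/m$ as $r\to\infty$. By (3), $w_j^*\to\kappa'\sigma g^3\omega_j>0$. Fix $r$ so large that every $w^*_j$ is positive.

*The perturbation.* Let $\bar t=(0,\,t_1,\,t_1+t_2,\dots,\,t_1+\dots+t_{N-1})$. For small $b>0$, the vector $w^\circ=F^{-1}(F(w^*)+b\bar t)$ is still positive. Choose a closed ball $\mathcal B$ centered at $w^\circ$ inside the open positive orthant.

*A finite economy.* Use the degrees of Lemma 6. For $w\in\mathcal B$, let $p^R(w)$ have peripheral shares $rR^{-4},w_1R^{-4},\dots,w_NR^{-4}$ and middle share $y/R$, with the remainder on hubs. For large $R$ all shares are positive, and the population $\delta=\psi(p^R(w))$ has $\tilde\delta=p^R(w)$.

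Define $F^R_m(w)=R^4\eta\,v_m(p^R(w))$. The map $F^R$ is continuous. It converges to $F$ uniformly on $\mathcal B$, because Lemma 6 holds along every convergent sequence of weights. For large $R$, the map
$$w\mapsto w^\circ+w-F^{-1}(F^R(w))$$
therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $F^R(w)=F(w^*)+b\bar t$. Set $\bar x=R^4\eta/b$. Then $X_m=F_m^R(w)/b$ has the required increments.

The statement about rankings follows from this and Proposition 1. For the last assertion, note that $F_m(w^*)<\ell+r$. For small $b$ we thus have $X_m/\bar x=F_m(w^\circ)/\ell<1+2/y$, and it suffices to take $y\ge2/\varepsilon$. ∎

Theorem 3 prescribes differences, which may be small relative to the level of actions. Theorem 2 shows that the proportional effect can also be arbitrarily large.

**Naive agents.** The functions $u_m$ do not depend on $\sigma$, so the next result covers a fully naive population as well. It compares expectations at fixed observed shares, as BB's Theorem 4 does.

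**Theorem 4.** *Let $\sigma\in[0,1]$ and $N\ge2$. For every strict ranking of $\{1,\dots,N\}$ there are an economy with $N+2$ degree types and an interior $p\in\Delta$ such that $u_1(p),\dots,u_N(p)$ follow that ranking. A highest-degree agent can observe $p$ at every precision. For the ranking $u_1(p)<\dots<u_N(p)$, three types suffice.*

*Proof.* Let $\tau_k$ be the first time that a standard Brownian motion reaches level $k$. It satisfies $Ee^{-m\tau_k}=e^{-k\sqrt{2m}}$. Hence
$$\frac1{1-e^{-\sqrt{2m}}}=\sum_{k\ge0}Ee^{-m\tau_k}=\int\zeta^{m-1}d\nu(\zeta),\qquad \nu(I)=\sum_{k\ge0}E\big[e^{-\tau_k}\mathbf 1\{e^{-\tau_k}\in I\}\big].$$
The measure $\nu$ is finite and has infinite support. By (3), the linear bijection
$$w\mapsto\Big((1-e^{-\sqrt{2m}})\sum_jw_j\zeta_j^m\Big)_{m\le N}$$
sends the positive vector $\omega$ to $(1,\dots,1)$. Some positive $w$ near $\omega$ is therefore sent to a vector with the desired ranking.

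Apply Lemma 8 with $\lambda_j=-\log\zeta_j$ and $\pi_j$ proportional to $w_j/\lambda_j$. Choose the peripheral shares to be positive multiples of $R^{-8}$, so that a hub can observe them at every precision. The limit is a positive multiple of the vector just found, so the ranking holds for large $R$. For the last statement, take $J=1$ and $\lambda_1$ so small that $(1-e^{-\sqrt{2m}})e^{-m\lambda_1}$ is strictly increasing for $m\le N$. ∎

A slope close to one is unavoidable here.

**Proposition 5.** *In every economy, $u_{m'}\le u_m$ on $\Delta$ whenever $m'\ge m/\eta^2$. In particular, $u_N(p)>u_1(p)$ requires $\beta_K>1-N^{-1/2}$.*

*Proof.* Consider a chain on $\Delta$ started at $p$. At a state $p'$ it stops with probability $1-A(p')$. With probability $p'_k\beta_k$ it moves to the empirical distribution of $md_k$ draws from $p'$. Let $P$ be the state at which it stops. Since $1=(1-A)u_\infty$, equation (1) gives $u_m(p)=Eu_\infty(P)$. The stopped chain is a bounded martingale, so expanding $1/(1-A)$ around $A(p)$ gives the identity
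$$u_m(p)-u_\infty(p)=u_\infty(p)^2\,E\big[(A(P)-A(p))^2u_\infty(P)\big].$$

From state $p'$, the next increment of $A$ has variance $D(p')/m$, where
$$D(p')=\frac{\beta_K}{d_K}\Big(\sum_kp'_k\beta_k^2-A(p')^2\Big).$$
The function $D$ is nonnegative and concave, and the chain continues with probability at most $1-\eta$ at each step. Summing the variances gives
$$D(p)/m\le E(A(P)-A(p))^2\le D(p)/(m\eta).$$
As $1\le u_\infty\le1/\eta$, the quantity $m(u_m-u_\infty)$ lies between $Du_\infty^2$ and $Du_\infty^2/\eta^2$ for every $m$. The claim follows. ∎

### 3.3 A simple example

Let everyone be sophisticated. Take $\bar x=1$, equal shares of the base degrees $1$, $R^3$ and $R^4$, and $\eta=R^{-4}/2$. As $R\to\infty$, the average slope tends to $1/3$, so $X_\infty\to3/2$. Under correct beliefs, peer effects are moderate.

Fix a finite precision $m$. A peripheral agent sees only hubs with probability tending to one. She then expects the action $1/\eta=2R^4$, and her slope is about $R^{-4}$. The average action of these agents tends to $3$, whatever $m$ is. The average action of the middle type tends to $1$.

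A hub sees approximately a Poisson number of peripheral agents, with mean $m$. Write this number as $mZ$. His estimate of their population share is approximately $Z/(2+Z)$. This is concave in $Z$, so noise lowers the estimate on average. Lemma 6 accounts for all higher-order expectations and gives
$$X_m\to3-G_m(1),$$
where $G_m$ is computed with $y=\sigma=1$. By Lemma 7, these limits exceed $2$ and increase strictly toward $5/2$. Over any fixed range and for large $R$, each gain in precision moves the average action further from $X_\infty$. For fixed $R$ it eventually returns, by Proposition 1.

## 4 Forming perceptions in networks with hubs

In both constructions we call the highest type *hubs*, the second highest the *middle type*, and all others *peripheral*. For $p\in\Delta$, write $q$ for the share of the middle type and $s$ for the total peripheral share. The middle type is common enough to appear in a hub's sample, but rare enough to be missing from a peripheral agent's sample.

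For $\sigma\in(0,1]$, $y>0$ and an integer $n\ge1$, put $\kappa=1+y-\sigma$. Let $G_n$ be the unique bounded function on $[0,\infty)$ with
$$G_n(z)=\frac{1+\sigma\,EG_n(Z)}{1+y+z},\qquad nZ\sim\operatorname{Poisson}(nz). \tag{4}$$
The right side is a contraction, and $0<G_n\le1/\kappa$.

**Lemma 6.** *Fix $\sigma\in(0,1]$, $y>0$, integers $m,r\ge1$ and $J\ge0$, and distinct $\lambda_1,\dots,\lambda_J>0$. For large integers $R$, take the base degrees*
$$r,\quad\lfloor\lambda_1R\rfloor,\ \dots,\ \lfloor\lambda_JR\rfloor,\quad R^3,\quad R^4,$$
*and label the peripheral types $0,\dots,J$. Assume either that $\eta=R^{-6}$ and $\ell=0$, or that $\sigma=1$ and $\eta=\ell R^{-4}$ for a fixed $\ell>0$. Suppose that $p^R\in\Delta$ has finite limits*
$$R^4p^R_0\to rz,\qquad R^4p_j^R\to w_j\quad(1\le j\le J),\qquad Rq^R\to y. \tag{5}$$
*Then*
$$R^4\eta\,v_m(p^R)\to\ell+r+G_{mr}(z)\Big(\sum_{j=1}^Jw_je^{-m\lambda_jy}-r\kappa+\ell\Big).$$

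The proof is in Appendix A.2. The factor $e^{-m\lambda_jy}$ is the limiting probability that a type $j$ agent sees only hubs. The function $G_{mr}$ captures the noise in a hub's count of type $0$.

**Lemma 7.** *Let $z>0$.*

(a) *$G_n(z)$ is strictly decreasing in $n$.*

(b) *As $n\to\infty$, $\;G_n(z)=\dfrac1{\kappa+z}+\dfrac{\sigma z}{n(\kappa+z)^4}+o(1/n)$.*

(c) *Let $\sigma=1$ and $y=z$. Then $0<1-yG_1(z)\le2z$. For each $n$, we have $1-yG_n(z)>\frac23\sqrt n\,z$ for all sufficiently small $z$.*

The proof is in Appendix A.3.

Naive agents do not magnify the shares of rare low-degree types. For them, a similar effect builds up over many orders of expectations.

**Lemma 8.** *Fix $m,J\ge1$ and distinct $\lambda_1,\dots,\lambda_J>0$. Take $\eta=R^{-13}$ and the base degrees*
$$\lfloor\lambda_1R\rfloor,\ \dots,\ \lfloor\lambda_JR\rfloor,\quad R^8-R^4,\quad R^8 .$$
*If $p^R$ has $q^R=R^{-1}$, $s^R=R^{-4}$ and $p_j^R/s^R\to\pi_j$ for $j\le J$, then*
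$$R^{-6}u_m(p^R)\to\big(1-e^{-\sqrt{2m}}\big)\sum_{j=1}^J\pi_j\lambda_je^{-m\lambda_j}.$$

The proof is in Appendix A.4.

## 5 Related Literature

Jackson (2019) shows that the friendship paradox raises actions under strategic complements when agents treat their friends as representative. Charness et al. (2026) find this effect in the laboratory. BB add finite samples and sophisticated inference, and we take the model, the estimator and the notion of precision from them. Their Theorem 4 is the closest earlier result. We know of no earlier result on monotonicity in precision in this model beyond two types.

Agents also act on samples in Osborne and Rubinstein (2003), Liang (2019) and Salant and Cherry (2020). Salant and Cherry combine convexity with Bernstein polynomials to compare sample sizes, as BB do. Proposition 1 is an argument of that kind. Osawa (2026) derives a related curvature term for large samples under logit choice. In (1), the averages $B_{md_k}$ are mixed with weights that depend on the sample itself. Our examples show that the curvature of the infinite-precision solution then need not govern comparisons between finite samples.

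The form of Theorem 3 is inspired by the Sonnenschein–Mantel–Debreu theorem on excess demand (see Debreu, 1974). Several of our tools are classical. Samet (1998) represents iterated expectations by a Markov chain. Iterated Bernstein operators describe the Wright–Fisher chain (see Konstantopoulos et al., 2018), and rare types in that chain behave like a branching process (see Feller, 1951). We prove the approximations we need directly.

## 6 Conclusion

Sampling uncertainty always raises the average action relative to infinite precision. When some agents are sophisticated and the degree distribution is unrestricted, the model implies nothing further about the ranking of finitely many precision levels. A test that compares two finite sample sizes therefore needs restrictions on degrees or payoffs.

Some questions remain open. We neither use nor reprove BB's statement for two types. When $\sigma=0$, Theorem 4 concerns expectations at given observed shares, and we do not know whether the population average is monotone. We also have not determined how small the degree ratios can be in a reversal, or how few types suffice to produce every ranking.

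## A Appendix

### A.1 Notation and two auxiliary facts

The precision $m$ is fixed and $R$ is large. Constants may depend on the fixed parameters but not on $R$. Put $U=\eta u_m$, $V=\eta v_m$ and $\bar V=\sigma V+(1-\sigma)U$. These functions take values in $[0,1]$ and equal $1$ at the all-hub sample. The parts of (1) that pass through the two highest types are
$$\mathcal Nf=\sum_{k\in\{K-1,K\}}p_k\beta_kB_{md_k}f,\qquad \mathcal Sf=H\sum_{k\in\{K-1,K\}}p_kB_{md_k}f .$$
Let $\beta_*$ be the largest peripheral slope. Then (1) implies
$$U\le\eta+\beta_*s+\mathcal NU,\qquad V\le\eta+s+\mathcal S\bar V. \tag{6}$$

**Comparison.** Let $\mathcal T$ be a positive linear operator of norm less than one. Let $f,h,W$ be bounded functions with $f\le h+\mathcal Tf$. If at each point either $W\ge f$ or $W\ge h+\mathcal TW$, then $W\ge f$ everywhere. Indeed, $\sup(f-W)_+\le\|\mathcal T\|\sup(f-W)_+$.

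**An exponential bound.** For $\phi\ge0$,
$$B_ne^{-\phi q}=(1-q+qe^{-\phi/n})^n\le\exp\Big(-\phi q+\frac{q\phi^2}{2n}\Big). \tag{7}$$
This uses $1+x\le e^x$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The same bound holds with $s$ in place of $q$.

### A.2 Proof of Lemma 6

Choose $\varepsilon\in(0,y/2)$ so that every peripheral sample size $md_j$ is at most $R/(2\varepsilon)$ for large $R$. Define
$$Q=\exp\big(-R^{3/2}(q-\varepsilon/R)\big),\qquad L=R^{-4}+s .$$

*Step 1: bounds on the whole simplex.* We claim that, with $C=(1+\ell)(1+2/\varepsilon)$,
$$V,\ \bar V\le Q+CL,\qquad(1-\sigma)U\le Q+CL/R. \tag{8}$$

For $n\ge R^3$, (7) gives $B_nQ\le e^{q/2}Q$. Also $H\le A\le1-q+q/R\le1-q/2$. Hence $\mathcal NQ\le Q$ and $\mathcal SQ\le Q$.

Where $q<\varepsilon/R$, we have $Q\ge1\ge U,V$. Where $q\ge\varepsilon/R$, we have $A\le1-\varepsilon/(2R)$ and $1/H\ge1-q+qR\ge1+\varepsilon/2$. Since $B_nL=L$, in this second region
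$$\mathcal NL\le\Big(1-\frac{\varepsilon}{2R}\Big)L,\qquad\mathcal SL\le\frac{L}{1+\varepsilon/2}.$$

If $\sigma<1$, then $\eta=R^{-6}$ and $\beta_*=O(R^{-3})$, so $\eta+\beta_*s\le R^{-2}L$. Comparison in (6) gives $U\le Q+2L/(\varepsilon R)$.

Now put $W=Q+CL$. For every $\sigma\in(0,1]$, (6) gives
$$V\le(1+\ell)L+(1-\sigma)\mathcal SW+\sigma\mathcal SV.$$
The choice of $C$ ensures $(1+\ell)L+\mathcal SW\le W$ in the second region. Comparison gives $V\le W$, and (8) follows.

*Step 2: one round of expectations.* Let $p^R$ satisfy (5). Then $H(p^R)\to1/(1+y+z)$, the sequence $R^4L(p^R)$ is bounded, and eventually $Q(p^R)\le e^{-\varepsilon\sqrt R}$.

Consider the sample of a peripheral type $j$, and set $\lambda_0=0$. There are three cases.

- It contains only hubs. This has probability $(1-q^R-s^R)^{md_j}\to e^{-m\lambda_jy}$, and then $\bar V=1$.
- It contains a peripheral agent. This has probability at most $md_js^R\to0$.
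- Otherwise its peripheral share is zero and its middle share is at least $1/(md_j)\ge2\varepsilon/R$. Then $\bar V\le e^{-\varepsilon\sqrt R}+CR^{-4}$ by (8).

Thus $B_{md_j}\bar V(p^R)\to e^{-m\lambda_jy}$.

Middle types and naive hubs contribute nothing in the limit. Indeed, by (8), at $p^R$ we have
$$R^4q\,B_{mR^3}\bar V\le R^4q(2Q+CL)\to0,\qquad R^4(1-\sigma)B_{mR^4}U\le R^4(2Q+CL/R)\to0 .$$

Let $\hat p^R$ be a hub's sample from $p^R$. By (8), $E[R^4V(\hat p^R)]$ is bounded. Multiplying (1) by $R^4\eta$ therefore gives
$$R^4V(p^R)=\ell+\frac{rz+\mu(w)+\sigma E[R^4V(\hat p^R)]}{1+y+z}+o(1), \tag{9}$$
where $\mu(w)=\sum_{j\ge1}w_je^{-m\lambda_jy}$.

*Step 3: the limiting equation.* Let $Z'$ and $W'_1,\dots,W'_J$ be independent, with $mrZ'\sim\operatorname{Poisson}(mrz)$ and $mW'_j\sim\operatorname{Poisson}(mw_j)$. Write $F(z,w)$ for the limit claimed in the lemma. It satisfies
$$F(z,w)=\ell+\frac{rz+\mu(w)+\sigma EF(Z',W')}{1+y+z}. \tag{10}$$
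To check this, use (4), independence, $E\mu(W')=\mu(w)$, and the identity $r\kappa-\ell+\sigma(\ell+r)=r(1+y)$. The identity holds because $(1-\sigma)\ell=0$.

*Step 4: convergence.* For $z,w\ge0$, let $\chi(z,w)$ be the supremum of
$$\limsup_{R\to\infty}|R^4V(p^R)-F(z,w)|$$
over all sequences satisfying (5). By (8),
$$\chi^*=\sup_{z,w}\frac{\chi(z,w)}{1+z+\sum_jw_j}<\infty .$$

Fix such a sequence. The peripheral counts in $\hat p^R$ converge in distribution to $(mrZ',mW')$, and their second moments are bounded. By Hoeffding's inequality, the middle share of $\hat p^R$ is within $R^{-3/2}$ of $q^R$, except on an event of probability at most $2e^{-2R}$. That event is negligible because $R^4V\le R^4$.

Off that event, (8) bounds $R^4V(\hat p^R)$ by a constant times one plus the total peripheral count. This gives uniform integrability. For each fixed vector of counts, any choice of samples off that event satisfies (5) with the corresponding value of $(Z',W')$. Truncating to finitely many count vectors and then removing the truncation yields
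$$\limsup_{R\to\infty}\big|E[R^4V(\hat p^R)]-EF(Z',W')\big|\le E\chi(Z',W').$$

Subtracting (10) from (9) gives $\chi(z,w)\le E\chi(Z',W')/(1+y)$. Since $EZ'=z$ and $EW'=w$, it follows that $\chi^*\le\chi^*/(1+y)$. Hence $\chi^*=0$. ∎

### A.3 Proof of Lemma 7

Let $Z_0=z$ and, given the past, let $nZ_{t+1}\sim\operatorname{Poisson}(nZ_t)$. Put $S_t=\prod_{i=0}^t(1+y+Z_i)^{-1}$. Iterating (4) gives
$$G_n(z)=\sum_{t\ge0}\sigma^tES_t.$$

(a) Let $e_0,e_1,\dots$ be independent exponential variables with mean one. We have $(1+x)^{-1}=E\exp(-xe_i)$ and
$$E[\exp(-\phi Z_{i+1})\mid Z_i]=\exp\big(-nZ_i(1-e^{-\phi/n})\big).$$
Conditioning backward from time $t$ gives
$$ES_t=E\exp\Big(-y\sum_{i\le t}e_i-z\phi_0\Big),$$
where $\phi_t=e_t$ and $\phi_i=e_i+n(1-e^{-\phi_{i+1}/n})$. For $\phi>0$, the expression $n(1-e^{-\phi/n})$ is strictly increasing in both $n$ and $\phi$. So $ES_t$ is strictly decreasing in $n$ for $t\ge1$, while $S_0$ does not depend on $n$.

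(b) The function $g(z)=1/(\kappa+z)$ satisfies $g=(1+\sigma g)/(1+y+z)$. With $Z$ as in (4), define
$$\Gamma_n(z)=n\big(Eg(Z)-g(z)\big)=n\,g(z)^2E[(Z-z)^2g(Z)].$$
Since $nE(Z-z)^2=z$, we have $0\le\Gamma_n\le\kappa^{-2}$. Since $nE|Z-z|^3\to0$ locally uniformly, $\Gamma_n(z)\to zg(z)^3$ locally uniformly. Subtracting the equations for $G_n$ and $g$ and iterating gives
$$n\big(G_n(z)-g(z)\big)=\sum_{t\ge0}\sigma^{t+1}E[S_t\Gamma_n(Z_t)].$$
For each $t$, $Z_t\to z$ in probability as $n\to\infty$, and $S_t\le(1+y)^{-t-1}$. By dominated convergence the sum tends to
$$zg(z)^3\sum_{t\ge0}\Big(\frac{\sigma}{1+y+z}\Big)^{t+1}=\sigma zg(z)^4 .$$

(c) With $S_{-1}=1$, we have $Z_tS_t=S_{t-1}-(1+y)S_t$. Hence $\sum_tZ_tS_t\le1$ on every path and, for $\sigma=1$,
$$1-yG_n(z)=\sum_{t\ge0}E[Z_tS_t]>0.$$
All terms $Z_tS_t$ with $t\ge1$ vanish when $Z_1=0$. For $n=1$ the sum is therefore at most $z+\Pr(Z_1>0)\le2z$.

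For the lower bound, use $S_t\ge1-\sum_{i\le t}(y+Z_i)$ and $E[Z_tZ_i]=z^2+iz/n$ for $i\le t$. These give
$$E[Z_tS_t]\ge z\Big(1-(t+1)(y+z)-\frac{t(t+1)}{2n}\Big).$$
Sum over $t<T=\lceil\sqrt n\,\rceil$, divide by $z$, and let $y=z\to0$. The bound tends to $T\big(1-(T^2-1)/(6n)\big)$. This exceeds $\frac23\sqrt n$, because $T^2-1\le n-1+2\sqrt{n-1}<2n$. ∎

### A.4 Proof of Lemma 8

Here $n$ denotes either of the sample sizes $m(R^8-R^4)$ and $mR^8$. The total weight of $\mathcal N$ is
$$\Lambda=(1-\eta)(1-s-qR^{-4}).$$
The peripheral slopes satisfy $R^7\beta_j\to\lambda_j$. We must find the limit of $R^7U(p^R)=R^{-6}u_m(p^R)$.

*Step 1: two inequalities.* Fix $\varrho>1$, and put $\phi_-=\sqrt{2m(R^8-R^4)}$ and $\phi_+=\sqrt{2m\varrho}\,R^4$. For large $R$, on all of $\Delta$,
$$(1-s)B_ne^{-\phi_-s}\le e^{-\phi_-s},\qquad(1-s)B_ne^{-\phi_+s}\ge e^{-\phi_+s}-\eta. \tag{11}$$
The first follows from (7). In the second, the right side is negative if $s>1/R$. For $s\le1/R$, put $x=1-e^{-\phi_+/n}$. Then $nx=\phi_+-\varrho+o(1)$ and $nx^2=O(1)$. The logarithm of the left side is therefore
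$$\log(1-s)+n\log(1-sx)=-\phi_+s+s(\varrho-1+o(1))\ge-\phi_+s,$$
where the $o(1)$ is uniform in $s\le1/R$.

*Step 2: a bound on the whole simplex.* Choose $\varepsilon\in(0,1/2)$ so that all peripheral sample sizes are at most $R/(2\varepsilon)$. Put
$$Q=\exp\big(-R^2(q-\varepsilon/R)\big),\qquad W=Q+2\eta R^5/\varepsilon+\beta_*(1-e^{-\phi_+s}).$$
By (7), $B_nQ\le e^{qR^{-4}}Q$, so $\mathcal NQ\le Q$. By (11),
$$\mathcal N(1-e^{-\phi_+s})\le1-s-e^{-\phi_+s}+\eta.$$
Where $q\ge\varepsilon/R$, we have $\Lambda\le1-\varepsilon R^{-5}$, so $\mathcal N$ lowers the constant term of $W$ by at least $2\eta$. Thus $\eta+\beta_*s+\mathcal NW\le W$ there. Elsewhere $W\ge1\ge U$. Comparison in (6) gives
$$U\le W\le Q+2R^{-8}/\varepsilon+\beta_*\phi_+s. \tag{12}$$

Call $p$ *typical* if $|q-1/R|\le R^{-3/2}$ and $s\le R^{-2}$. The three cases in Step 2 of Appendix A.2, with (12) in place of (8), show that $B_{md_j}U(p)\to e^{-m\lambda_j}$ uniformly over typical $p$.

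*Step 3: iterating expectations.* Define a chain with $P_0=p^R$. Given $P_t$, choose $k\in\{K-1,K\}$ with probability proportional to $P_{t,k}\beta_k$, and choose $K$ if both vanish. Let $P_{t+1}$ be the empirical distribution of $md_k$ draws from $P_t$. Its middle and peripheral shares $q_t$ and $s_t$ are martingales. Put $T=\lfloor R^{9/2}\rfloor$ and
$$\Pi_t=\prod_{i<t}\Lambda(P_i),\qquad\bar\Pi_t=\prod_{i<t}(1-s_i)\ge\Pi_t .$$
Iterating (1) gives
$$U(p^R)=E\sum_{t<T}\Pi_t\Big(\eta+\sum_{j\le J}P_{t,j}\beta_jB_{md_j}U(P_t)\Big)+E[\Pi_TU(P_T)]. \tag{13}$$

On every path, $\sum_{t<T}\bar\Pi_ts_t=1-\bar\Pi_T\le1$. Also $E[\bar\Pi_ts_t]$ is nonincreasing in $t$. Hence $E[\bar\Pi_Ts_T]\le1/T$. Iterating (11), and using $1\le e^{-\phi_-s_T}+\phi_-s_T$, we obtain
$$e^{-\phi_+s_0}-T\eta\le E\bar\Pi_T\le e^{-\phi_-s_0}+\phi_-/T .$$
Since $s_0=R^{-4}$ and $\varrho>1$ is arbitrary,
$$E\sum_{t<T}\bar\Pi_ts_t\to1-e^{-\sqrt{2m}}. \tag{14}$$

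*Step 4: the limit.* Each increment of $q_t$ is an average of at least $R^8/2$ conditionally independent centered Bernoulli variables. By Hoeffding's lemma, its conditional moment generating function at $\phi$ is at most $\exp(\phi^2/(4R^8))$. The maximal inequality for nonnegative supermartingales gives
$$\Pr\Big(\max_{t\le T}|q_t-1/R|>R^{-3/2}\Big)\le2e^{-\sqrt R},\qquad\Pr\Big(\max_{t\le T}s_t>R^{-2}\Big)\le R^{-2}.$$
By the first bound, $U\le1$ and (12), the last term of (13) is at most
$$2e^{-\sqrt R}+e^{-\varepsilon R}+2R^{-8}/\varepsilon+\beta_*\phi_+/T=o(R^{-7}).$$
The terms $\eta$ in (13) contribute at most $T\eta=o(R^{-7})$.

With probability tending to one, all of $P_0,\dots,P_T$ are typical. On that event, $1\ge\Pi_t/\bar\Pi_t\ge(1-3R^{-5})^T\to1$. Since $\sum_{t<T}\bar\Pi_ts_t\le1$ on every path, the complementary event contributes $o(R^{-7})$ to the remaining sum in (13). Therefore
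$$R^7U(p^R)=\sum_{j\le J}\lambda_je^{-m\lambda_j}\,E\sum_{t<T}\bar\Pi_tP_{t,j}+o(1).$$

Finally, the transitions of $(q_t,s_t)$ do not depend on how $s_t$ is divided among the peripheral types. Conditional on the path of $(q_t,s_t)$ and on $P_t$, each peripheral draw at time $t+1$ has type $j$ with probability $P_{t,j}/s_t$. By induction, the conditional mean of $P_{t,j}$ given that path is $(p^R_j/s_0)s_t$. Hence
$$E[\bar\Pi_tP_{t,j}]=\frac{p^R_j}{s_0}\,E[\bar\Pi_ts_t],$$
and (14) completes the proof. ∎
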